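# The Terminal Backlog Cost in Multi-Commodity Networks: Tight Exponential Bounds at Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-cost routing in directed queueing networks where each packet left at the horizon $T$ is charged a terminal cost $C_B$. Chadaga and Modiano proved an $O(\sqrt T\log T)$ regret bound when $C_B$ is large enough to make delivery worthwhile. For one commodity, the cost of a path is large enough. We determine what several commodities require, for divisible packets and with costs, capacities and per-slot arrivals at most one. With $n$ nodes and $K\ge2$ commodities, the smallest sufficient terminal cost is $2^{\Theta(Kn)}$ in the worst case. This holds at every fixed load, however light, even if only one edge has a nonzero cost. For every fixed load and $\kappa>0$, and for $1\le C_B\le 2^{\alpha Kn}$ with a suitable $\alpha>0$, we construct instances on which every causal policy has regret $\Omega(C_B^{1/2-\kappa}\sqrt T)$ as $T\to\infty$, even if it knows all statistics. These instances have exponentially spread arrival rates, which an exponential threshold at fixed load requires. Finally, we give a policy whose regret at fixed load is $\mathrm{poly}(n)\,(\sqrt{C_B\log(1+C_B)\,T}+\sqrt{T\log T})$ for every $C_B>0$ and all large $T$. Hence the exponent $1/2$ of $C_B$ is optimal.

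## I. Introduction

A network controller has to keep both its transmission costs and its queues small. Backpressure routing [2] stabilizes the queues without knowing the arrival rates, and the drift-plus-penalty method [3] adds cost minimization. Chadaga and Modiano [1] combine this method with optimistic estimates [4] to handle unknown edge costs. They measure the resulting Drift Plus Optimistic Penalty (DPOP) policy by a single metric: the transmission cost, plus $C_B$ for every undelivered packet.

Both theorems of [1] assume that $C_B$ is at least a constant $C_L$. The first says that the static minimum-cost flow lower bounds the cost of every policy. The second gives DPOP a regret of $O(\sqrt T\log T)$, which scales as $\sqrt{C_B}$ after tuning. For one commodity, $C_L$ is the cost of a path. For several commodities, it is a maximum over the bases of a linear program, and its size is not estimated. The case $C_B<C_L$ is left open. The reach of these results therefore depends on how large the terminal cost really has to be.

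A penalty is exact once it exceeds the optimal dual prices [5], so this is a question about prices in multi-commodity flows. Two source-destination pairs can encode any linear program [6], [7], which makes large prices plausible. Large coefficients are also known to occur in the inequalities describing the boundary of routing capacity regions [8], [9]. These results do not address lightly loaded networks. In fact, we show that a bounded number of pairs has only polynomial prices at any fixed load below one.

The closest constructions concern the weights needed to make prescribed paths shortest. Lower bounds of $2^{\Omega(n)}$ are proved in [10], [11]. The recent work [12] obtains the tight order $2^{\Theta(n^2)}$ by placing quadratically many doublings on linearly many nodes. That problem has no traffic or capacities. A path system can be turned into a flow instance by saturating its edges, but this gives no control over the load. On the dynamic side, a $\sqrt T$ gap between causal and hindsight policies under known statistics appears in online allocation with replenishment [13].

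In this paper, we show that spare capacity does not reduce the order of the worst-case exponent, and we derive the consequences for regret. Our contributions are the following.

- We show that $C_B=2^{K(n-1)}$ always suffices for the static lower bound. For $K\ge2$, a cost of $2^{\Omega(Kn)}$ can be necessary at any prescribed load. Below the threshold, every rate-stable policy has linear regret.
- We show that no causal policy has regret $\mathrm{poly}(n)\,C_B^{1/2-\kappa}\sqrt T$ on all networks of a given load. In the regime $C_B\ge C_L$ of [1], the coefficient of $\sqrt T$ can be $2^{\Omega(Kn)}$ for every causal policy.
- We give a policy that attains the $\sqrt{C_B}$ dependence at any fixed load below one, up to logarithmic factors and a polynomial in $n$. It needs no relation between $C_B$ and $C_L$.

Section II states the model. Section III bounds the terminal cost. Section IV presents the policy, Section V gives the two regret bounds, and Section VI concludes. Supporting proofs are in the appendices.

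## II. Problem Formulation

*a) Network and Traffic Model:* We use the model of [1]. The network is a directed graph with at most $n$ nodes. Edge $e$ has capacity $u_e$ and per-packet cost $c_e$. A *commodity* is a destination, and there are at most $K$ of them. In slot $t$, an amount $a_{ik}(t)$ of commodity $k$ arrives at node $i$. Arrivals are independent, with means $\lambda_{ik}$. A pair $s=(i,k)$ with $\lambda_s>0$ is a *session*. Packets are divisible, and we choose units so that
$$0\le c_e,\ u_e,\ a_{ik}(t)\le1 .$$

In each slot, a policy plans transmissions from $\mathcal M=\{\mu\ge0:\sum_k\mu_{ijk}\le u_{ij}\}$. The queues start empty, $Q_{kk}=0$, and for $i\ne k$,
$$Q_{ik}(t+1)\le\Big[Q_{ik}(t)-\sum_j\mu_{ijk}(t)\Big]^++\sum_j\mu_{jik}(t)+a_{ik}(t).\tag{1}$$
The actual transmissions $\tilde\mu\le\mu$ are limited by the packets present.

*b) Stability and Load:* A policy is *rate stable* if its expected final backlog is $o(T)$. An instance has *load at most $\rho$* if some static flow serves every session using at most $\rho u_e$ on each edge $e$. All instances below have load less than one. The slack assumption of [1] asks that every $\lambda_{ik}$, $i\neq k$, can be raised by some $\epsilon>0$. It implies load less than one, and it holds in every strongly connected instance with load less than one.

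*c) Cost Structure:* We charge the backlog that remains after slot $T$:
$$C^\pi(T)=\sum_{t=1}^T\sum_{(i,j),k}c_{ij}\tilde\mu_{ijk}(t)+C_B\sum_{i,k}Q_{ik}(T+1).$$
The regret is
$$R^\pi(T)=\mathbb E[C^\pi(T)]-\inf_{\pi^*}\mathbb E[C^{\pi^*}(T)],$$
where $\pi^*$ may know the costs and all future arrivals. A *causal* policy does not see future arrivals.

A learning policy also lacks the costs and the rates. In each slot, it observes $c_e$ plus fresh zero-mean $\sigma$-sub-Gaussian noise on every edge with a positive planned transmission. As in [1], it may fill planned transmissions with dummy packets. Our upper bound also pays for these.

*d) Objective:* We seek the smallest $C_B$ for which the static flow is a valid benchmark, and the best possible dependence of the regret on $C_B$.

## III. Tight Bounds on the Terminal Backlog Cost

A *route* of a session is a simple path from its source to its destination. For $C\in[0,\infty]$, consider the static problem in which traffic may be left unserved at price $C$:
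$$V_C(\lambda)=\min_{f,d\ge0}\ \sum_P c(P)f_P+C\sum_s d_s,$$
$$\text{subject to}\quad\sum_{P\text{ route of }s}f_P+d_s=\lambda_s\ \ \forall s,\qquad\sum_{P\ni e}f_P\le u_e\ \ \forall e.$$
By flow decomposition, $V_\infty(\lambda)$ is the static optimum $\mathcal P(\lambda)$ of [1]. We define the *critical terminal cost* as
$$C^*=\min\{C\ge0:V_C(\lambda)=\mathcal P(\lambda)\}.$$

**Lemma 1** *(Static Benchmark).* Every policy, causal or not, satisfies $\mathbb E[C^\pi(T)]\ge TV_{C_B}(\lambda)$.

*Proof:* We use the averaging argument of [1]. Remove the loops from the trajectories of the delivered packets and divide by $T$. Treat the undelivered packets as unserved. This gives a feasible solution for the empirical arrival rates $\bar a$, so $C^\pi(T)\ge TV_{C_B}(\bar a)$ on every sample path. Since $V_{C_B}$ is convex, Jensen's inequality completes the proof. ∎

The static lower bound of [1] thus holds for $C_B\ge C^*$. Corollary 1 below shows that it fails for $C_B<C^*$. Hence every valid choice of $C_L$ is at least $C^*$.

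**Theorem 1** *(Critical Terminal Cost).*

1. Every instance satisfies $C^*\le2^{K(n-1)}$.
2. There are absolute constants $\alpha,n_0>0$ with the following property. For all $n\ge n_0$, $2\le K\le n$ and $\rho\in(0,1)$, some instance with load at most $\rho$ satisfies $C^*\ge2^{\alpha Kn}$. One edge costs 1 and all other edges are free. The network can be chosen acyclic with routes of at most 17 hops, or it can be chosen strongly connected.

*Proof:* Part 1 is a determinant estimate, given in Appendix A. For part 2, we build a chain of sessions whose prices grow geometrically, and then fold the chain onto few nodes.

We first recall the optimality conditions. An optimal dual solution assigns tolls $y_e\ge0$ to the edges. Let $\ell_e=c_e+y_e$ be the *length* of $e$. The *price* $D_s$ of a session is the smaller of $C$ and the length of its shortest route. For any optimal primal and dual solutions, complementary slackness gives:

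- **(S1)** A route of session $s$ with positive flow has length $D_s$.
- **(S2)** An edge with $y_e>0$ is saturated.
- **(S3)** A session that is not fully served has $D_s=C$.

Weak duality gives, for any rates $\lambda'$ on the same sessions,
$$V_C(\lambda')\ge V_C(\lambda)+\sum_sD_s(\lambda'_s-\lambda_s).\tag{2}$$

*The Chain:* Fix an integer $w\ge8$ and $\rho_0\in(0,1/2]$. Set $H=2w+1$ and $\theta=\rho_0/(5w)$. The nodes are $v_i^h$, with subscript $0\le i<N$ and layer $0\le h\le H$. Session $i$ goes from $v_i^0$ to $v_i^H$ and has deterministic arrivals of rate $\lambda_i=\rho_0\theta^i$. The following edges have *index* $i$ and capacity $\theta^i$:

- the edges of *trunk* $i$, which is the path $v_i^0\to v_i^1\to\dots\to v_i^H$;
- if $i<N-1$, the *on-ramps* $(v_i^0,v_{i+1}^{2j-1})$ and *off-ramps* $(v_{i+1}^{2j},v_i^H)$, for $j=1,\dots,w$.

The first edge of trunk 0 costs 1, and all other edges are free. Sending each session along its trunk shows that the load is at most $\rho_0$.

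The ramps give session $i$ the $w$ detours
$$v_i^0\to v_{i+1}^{2j-1}\to v_{i+1}^{2j}\to v_i^H.\tag{3}$$
Each detour borrows a different edge of the next trunk. Intuitively, one extra packet on trunk $i+1$ pushes $w$ packets back onto trunk $i$, and this repeats until the costly edge is reached.

*Folding:* The chain spends a constant number of nodes per session, so we must reuse nodes. For an integer $q\ge1$, let
$$K_0=(q-1)H(H+1)+2 .$$
Let $m$ be a positive multiple of $K_0$, and set $N=qm$. Define the even moduli
$$m_h=m+2(H-h)\quad(0\le h<H),\qquad m_H=K_0 .$$
Identify $v_i^h$ with $v_{i'}^h$ whenever $i\equiv i'\pmod{m_h}$. The folded network is acyclic, has $K_0$ destinations, and has at most $(H+1)(m+H)$ nodes.

For the strongly connected version, also add every missing directed edge as a free *filler* edge of index $N$. The filler edges have positive capacities with total at most $\theta^N$.

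Folding creates many new routes. The next lemma shows that each of them passes through an edge that is small compared with the session's rate.

**Lemma 2** *(Routes).* Folding merges no two edges and no two sessions. Every route of session $i$ other than trunk $i$ contains an edge of index greater than $i$.

The new routes do change the optimal flow, and they may put tolls on the ramps. The prices nevertheless keep growing.

**Lemma 3** *(Price Growth).* Take any $C$ and any optimal primal and dual solutions in the folded network, with or without filler edges. If sessions $0,\dots,M$ are fully served, then $D_M\ge(w/2)^M$.

The two lemmas are proved in Appendices B and C.

*Parameters:* Let $b=\lfloor n/(2H+2)\rfloor$. Take the largest $q$ with $K_0\le\min\{K,b\}$, and the largest multiple $m$ of $K_0$ with $m\le b$. Then $m\ge b/2$ and $q\ge\min\{K,b\}/(H(H+1)+2)$. When $n$ is large in terms of $w$, the network has at most $n/2+H(H+1)\le n-3$ nodes, and
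$$N=\Omega(Kn/w^4).\tag{4}$$

Now take $w=8$ and $\rho_0=\rho/2$. At $C=C^*$, some optimal solution serves every session. Lemma 3 gives $C^*\ge D_{N-1}\ge4^{N-1}$, and (4) completes the proof. ∎

The construction has many sessions, and their rates span an exponential range. At a fixed load, neither feature can be removed.

**Proposition 1.** An instance with load at most $\rho<1$, $S$ sessions and smallest session rate $\lambda_{\min}$ satisfies
$$C^*\le\min\left\{\Big(\frac n{1-\rho}\Big)^S,\ \frac{n^2}{(1-\rho)\lambda_{\min}}\right\}.$$

The proof is in Appendix D.

## IV. Capped Exponential Weight Policy

DPOP values a packet in proportion to the length of its queue. Section III suggests two changes. Prices can span an exponential range, so we let the value grow exponentially with the backlog. A packet can always be left behind for $C_B$, so we cap the value there. Exponential potentials for multi-commodity routing go back to Awerbuch and Leighton [14], and the optimistic estimates follow [1], [4].

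For $C_B>0$, define
$$\Gamma=KnC_B\ln(1+C_B),\qquad\zeta=\sqrt{\Gamma/T},$$
$$W(x)=\min\Big\{C_B,\ \exp\Big(\frac{\zeta[x]^+}{2n^2}\Big)-1\Big\}.$$
Let $W^\pm_{ik}(t)=W(Q_{ik}(t)\pm n)$ for $i\ne k$, and $W^\pm_{kk}(t)=0$. The shifts by $n$ cover the largest change of a queue in one slot.

Let $N_e(t)$ be the number of observations of edge $e$ before slot $t$, and let $\bar c_e(t)$ be their mean. The optimistic estimate is
$$\hat c_e(t)=\bar c_e(t)-\sigma\sqrt{2\ln T/N_e(t)}.\tag{5}$$
The policy $\pi_E$ chooses
$$\mu(t)\in\arg\max_{\mu\in\mathcal M}\sum_{(i,j),k}\mu_{ijk}\big(W^-_{ik}(t)-W^+_{jk}(t)-\hat c_{ij}(t)\big).\tag{6}$$

**Algorithm 1: Capped Exponential Weight Policy**

1. At $t=0$, send dummy traffic on every edge to obtain one observation.
2. For $t=1,\dots,T$:
   - compute the estimates (5) and the transmissions (6);
   - transmit, filling any shortfall with dummy packets;
   - update $N_e$ and $\bar c_e$ on the edges used.

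As in DPOP, each edge decides from its own estimate and the queues at its two ends. The policy does not need the arrival rates, the load or $C^*$.

## V. Regret Analysis

We begin with the lower bound. It applies to randomized causal policies that know $T$, the costs and the arrival distributions.

**Theorem 2** *(Regret Lower Bound).* For every $\rho\in(0,1)$ and $\kappa\in(0,1/2)$, there are $\alpha,\beta,n_0>0$ with the following property. For all $n\ge n_0$, $2\le K\le n$ and $C_B\ge1$, there is a strongly connected instance, with load at most $\rho$ and costs in $\{0,1\}$, on which every causal policy satisfies
$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\sqrt T}\ge\beta\,\min\{C_B,\,2^{\alpha Kn}\}^{1/2-\kappa}.$$

*Proof of Theorem 2:* We attach a three-node gadget to an expensive session. The gadget forces a causal policy to misplace an amount of traffic of order $\sqrt T$, and each misplaced unit costs at least the session's price.

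Consider an instance with deterministic arrivals, a session from $o$ to $k$, and a free edge $(k,o)$ of capacity at most $1/2$. For $0<r\le1/4$, add nodes $g_0,g_1,g_2$. They receive independent Bernoulli arrivals of commodity $k$, with means $2r,r,r$. Redirect the edge $(k,o)$ so that it becomes $(k,g_0)$, and add the following free edges.

| Edges | Capacity |
|---|---|
| $(g_0,g_1)$, $(g_0,g_2)$ | $r$ |
| $(g_1,k)$, $(g_2,k)$ | $2r$ |
| $(g_0,o)$, $(g_1,o)$, $(g_2,o)$ | $1$ |

**Lemma 4** *(Cost of Causality).* Let $p$ be the right derivative of $V_{C_B}$, in the original instance, with respect to the rate of the session $(o,k)$. In the enlarged instance, every causal policy satisfies
$$\liminf_{T\to\infty}R^\pi(T)/\sqrt T\ge\beta_0\,p\sqrt r,$$
where $\beta_0>0$ is an absolute constant.

The lemma is proved in Appendix E. We apply it to the folded network with filler edges. Take $\rho_0=\rho/2$, and take $w\ge8$ with $(w/2)^{2\kappa}\ge10/\rho_0$. This choice gives $1/\theta\le(w/2)^{1+2\kappa}$.

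Let $M\le N-1$ be the largest integer with $B:=(w/2)^M\le C_B$. Then
$$B\ge(2/w)\min\{C_B,(w/2)^N\}.\tag{7}$$
Fix optimal solutions for $C=C_B$. Some session $i\le M$ has $D_i\ge B$. This follows from (S3) if one of these sessions is not fully served, and from Lemma 3 otherwise. By (2), this session has $p\ge B$.

Attach the gadget to session $i$ with $r=\rho_0\theta^M/4$. The required edge $(k,o)$ is a filler edge, and the network stays strongly connected. All gadget traffic can be sent through $o$ and along trunk $i$, so the load is at most $2\rho_0=\rho$. Finally,
$$p\sqrt r\ge\tfrac12\sqrt{\rho_0}\,B\,\theta^{M/2}\ge\tfrac12\sqrt{\rho_0}\,B^{1/2-\kappa}.$$
Lemma 4, (7) and (4) give the theorem. ∎

These instances satisfy the slack assumption of [1]. There are finitely many networks on at most $n$ nodes with costs in $\{0,1\}$, so we may take $C_B$ above all their constants $C_L$ and above $2^{\alpha Kn}$. The coefficient of $\sqrt T$ is then $2^{\Omega(Kn)}$ under the hypotheses of [1], for every causal policy.

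The next theorem shows that the exponent $1/2$ is attained.

**Theorem 3** *(Regret Upper Bound).* Consider any instance with load at most $\rho<1$ and any $C_B>0$. For $T\ge\max\{3,\Gamma/(1-\rho)^2\}$,
$$R^{\pi_E}(T)\le\mathbb E[C^{\pi_E}(T)]-TV_{C_B}(\lambda)\le\frac{5n^2}{1-\rho}\sqrt{\Gamma T}+11\sigma n^2\sqrt{T\ln T}+n^2 .$$

*Proof of Theorem 3:* The first inequality is Lemma 1. For the second, let
$$\psi(x)=\int_0^xW(z)\,dz,\qquad\Phi(t)=\sum_{i\ne k}\psi(Q_{ik}(t)).$$
Write $\mu_e=\sum_k\mu_{ek}$, and let $\mathcal F_t$ be the history before slot $t$. We use two estimates, proved in Appendices F and G.

**Proposition 2** *(Drift).* If $\zeta\le1-\rho$, there is a fixed $\mu'\in\mathcal M$ such that, for every $t$,
$$\mathbb E\Big[\Phi(t+1)-\Phi(t)+\sum_ec_e\mu_e(t)\,\Big|\,\mathcal F_t\Big]\le V_{C_B}(\lambda)+\frac{3\zeta n^2}{1-\rho}+\Delta(t),$$
where $\Delta(t)=\sum_e(\mu_e(t)-\mu'_e)(c_e-\hat c_e(t))$.

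**Proposition 3** *(Learning).* For $T\ge3$, we have $\sum_{t=1}^T\mathbb E[\Delta(t)]\le11\sigma n^2\sqrt{T\ln T}$.

We have $W(x)=C_B$ for $x\ge x_0:=2n^2\ln(1+C_B)/\zeta$. Hence $C_Bx\le\psi(x)+C_Bx_0$ for all $x\ge0$. Summing over at most $Kn$ queues bounds the terminal charge by $\Phi(T+1)+2n^2\Gamma/\zeta$.

Now sum Proposition 2 over $t$, using $\Phi(1)=0$ and $\tilde\mu\le\mu$. The excess over $TV_{C_B}(\lambda)$ is at most
$$\frac{3\zeta n^2T}{1-\rho}+\frac{2n^2\Gamma}{\zeta}+\sum_t\mathbb E[\Delta(t)]+n^2,$$
where the last term pays for slot 0. Substituting $\zeta=\sqrt{\Gamma/T}$ and applying Proposition 3 finishes the proof. ∎

The constant in the bound of [1] depends on the additive slack $\epsilon$, which is exponentially small in our instances. Theorem 3 depends on the load instead. With known costs ($\sigma=0$), it matches Theorem 2 in the order of $T$ and in the exponent of $C_B$. It also identifies the benchmark below the threshold.

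**Corollary 1.** If the load is less than one, the optimal expected cost is $TV_{C_B}(\lambda)+O(\sqrt T)$. If moreover $C_B<C^*$, then the lower bound $T\mathcal P(\lambda)$ fails for all large $T$, and every rate-stable policy has regret $\Omega(T)$.

*Proof:* The first claim follows from Lemma 1 and Theorem 3, and is trivial for $C_B=0$. If $C_B<C^*$, then $V_{C_B}(\lambda)<\mathcal P(\lambda)$. Lemma 1 with $C^*$ in place of $C_B$ shows that a rate-stable policy spends at least $T\mathcal P(\lambda)-o(T)$ on transmissions. ∎

## VI. Conclusion

The path bound on the terminal cost is special to a single commodity. With $K\ge2$ commodities, the worst-case threshold is exponential in the number of queues, at every load. The same networks show that no regret bound of the form $\mathrm{poly}(n)\,C_B^{a}\sqrt T$ holds with $a<1/2$. A capped exponential policy attains the exponent $1/2$ on both sides of the threshold.

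Our regret lower bound is asymptotic in $T$, and we have not optimized the constant $\alpha$. The construction also relies on one-way links. It remains open whether the threshold is polynomial at fixed load when links are undirected.

## Appendix A: Proof of Theorem 1, Part 1

Assign a multiplier $p_{ik}\ge0$ to the flow conservation inequality of each queue, and set $p_{kk}=0$. There are $d\le K(n-1)$ multipliers. By linear programming duality,
$$\mathcal P(\lambda)=\max_{p\ge0}\ \sum_{i,k}\lambda_{ik}p_{ik}-\sum_{(i,j)}u_{ij}\Big[\max_k(p_{ik}-p_{jk})-c_{ij}\Big]^+ .$$
For a maximizer $p$ and any $0\le\lambda'\le\lambda$, we get $\mathcal P(\lambda')\ge\mathcal P(\lambda)-\|p\|_\infty\|\lambda-\lambda'\|_1$. Hence $C^*\le\|p\|_\infty$.

The objective is affine on each cell into which the hyperplanes
$$p_{ik}=0,\qquad p_{ik}-p_{jk}=c_{ij},\qquad p_{ik}-p_{jk}-p_{ik'}+p_{jk'}=0$$
divide the nonnegative orthant. No cell contains a line, so some maximizer is a vertex of a cell. It solves $d$ independent equations of these types.

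Apply Cramer's rule. The denominator is a nonzero integer. Each row of a numerator has at most four nonzero entries, all of magnitude at most one. Hadamard's inequality gives $\|p\|_\infty\le2^d$. ∎

## Appendix B: Proof of Lemma 2 (Routes)

*No merging.* All moduli are even, so folding preserves the parity of subscripts. A ramp changes this parity and a trunk edge does not, so they cannot merge. On-ramps and off-ramps join different pairs of layers.

Suppose two edges of the same type from layer $h$ to layer $h'>h$ merge. Their indices differ by $xm_h$ for some $1\le x\le q-1$, and this difference is divisible by $m_{h'}$. Since $m_h\equiv2(h'-h)\pmod{m_{h'}}$, the modulus $m_{h'}$ divides $2x(h'-h)$. This is impossible, because
$$0<2x(h'-h)\le2(q-1)H<K_0\le m_{h'}.$$
The case $h=0$, $h'=H$ shows that sessions stay distinct.

*Routes.* The claim is immediate for a route with a filler edge. View any other route of session $i$ as a sequence of edges of the unfolded chain, and follow the subscript, starting from $i$.

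An on-ramp adds 1 and can only be the first edge. An off-ramp subtracts 1 and can only be the last edge. At a visited layer $h<H$, the subscript jumps by $x_hm_h$ before the next edge is taken, where $x_h$ is an integer with $|x_h|\le q-1$. Set $x_h=0$ at skipped layers. For every $h<H$,
$$\Big|\sum_{h'\le h}2(H-h')x_{h'}\Big|\le(q-1)H(H+1)=K_0-2.\tag{8}$$

The final subscript is congruent to $i$ modulo $K_0$. By parity, the route uses both kinds of ramp or neither. Therefore $K_0$ divides $\sum_hx_hm_h$. Since $K_0$ divides $m$, it also divides $\sum_h2(H-h)x_h$, and by (8) this sum is zero. Writing $X_h=x_0+\dots+x_h$, we obtain
$$\sum_{h=0}^{H-1}X_h=\sum_{h=0}^{H-1}(H-h)x_h=0.\tag{9}$$

Suppose all $x_h$ are zero. Then the route is trunk $i$, or it starts with an on-ramp followed by an edge of trunk $i+1$.

Otherwise, (9) gives a first $h$ with $X_h\ge1$. Then $x_h>0$, so layer $h$ is visited. By (8), the edge leaving this layer starts at a subscript of at least
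$$i+\sum_{h'\le h}x_{h'}m_{h'}\ge i+m-(K_0-2)\ge i+2 .$$
Its index is therefore at least $i+1$. ∎

The averaging step (9) is in the spirit of the straight-line arguments used for distance preservers [15].

## Appendix C: Proof of Lemma 3 (Price Growth)

The edges of any one index $j$ have total capacity at most $(4w+1)\theta^j$. Hence the edges of index greater than $i$ have total capacity at most
$$\frac{(4w+1)\theta^{i+1}}{1-\theta}<5w\,\theta^{i+1}=\lambda_i .$$
By Lemma 2, a fully served session must send positive flow along its trunk. By (S1), $D_i$ is the length of trunk $i$ for each $i\le M$. In particular, $D_0\ge1$.

Set $D_{-1}=0$. Let $i<M$, and assume inductively that $D_j\ge(w/2)D_{j-1}$ for $0\le j\le i$. We claim that every ramp of index $i$ has length at most $D_{i-1}$.

Ramps are free, so a ramp of positive length is saturated by (S2). Its capacity is $\theta^i$, whereas sessions $i,i+1,\dots$ have total rate at most $\rho_0\theta^i/(1-\theta)<\theta^i$. Hence some session $j<i$ sends flow through it. By (S1), its length is at most $D_j\le D_{i-1}$. This proves the claim.

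Each detour (3) is a route of session $i$, so its length is at least $D_i$. Since $w\ge8$, we have $D_{i-1}\le D_i/4$. The middle edge of the detour thus has length at least $D_i-2D_{i-1}\ge D_i/2$. Trunk $i+1$ contains all $w$ middle edges, so $D_{i+1}\ge(w/2)D_i$. ∎

## Appendix D: Proof of Proposition 1

Take optimal solutions for $C=\infty$, and order the prices as $D_1\le\dots\le D_S$. By (2), $C^*\le D_S$.

For the first bound, set $D_0=0$, fix $0\le j<S$, and let $\tau=\max\{1,D_j\}$. Define $z_e=\ell_e$ if $\ell_e>\tau$, and $z_e=0$ otherwise. An edge with $z_e>0$ has a positive toll, so it is saturated. By (S1), only sessions $s>j$ use it. Hence
$$\sum_eu_ez_e\le\sum_{s>j}\lambda_sD_s .$$
Every route of session $s$ has $z$-length at least $D_s-n\tau$. Applying this to a flow of load at most $\rho$ gives
$$\sum_{s>j}\lambda_s(D_s-n\tau)\le\rho\sum_eu_ez_e\le\rho\sum_{s>j}\lambda_sD_s .$$
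Therefore $D_{j+1}\le n\tau/(1-\rho)$, and the first bound follows by induction.

For the second bound, let $J=\sum_s\lambda_sD_s$. Conditions (S1) and (S2) give $J\ge\sum_eu_ey_e$. The flow of load at most $\rho$ gives
$$J\le\rho\sum_eu_e(c_e+y_e)\le n^2+\rho J .$$
Thus $\lambda_{\min}D_S\le J\le n^2/(1-\rho)$. ∎

## Appendix E: Proof of Lemma 4 (Cost of Causality)

Let $v(z)$ be the value $V_{C_B}$ of the original instance when the rate of $(o,k)$ is raised by $z$. This function is convex and piecewise linear. Hence $v(z)\ge v(0)+pz$ for $z\ge0$, with equality for small $z$.

Set $\Lambda=\sqrt{rT}$, $\tau=\lfloor2T/3\rfloor$ and $\delta=1/44$. Throughout, $T$ is large, and the constants in $O(\cdot)$ may depend on the instance and on $C_B$.

*Step 1: An event of constant probability.* Let $B_h(t)$ be the cumulative arrivals at $g_h$ through slot $t$, minus their mean, divided by $\Lambda$. Define three profiles on $[0,1]$ by linear interpolation of these values.

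| | $0$ | $1/3$ | $2/3$ | $1$ |
|---|---|---|---|---|
| $\phi_0$ | $0$ | $0$ | $-1$ | $-1$ |
| $\phi_{\rm low}$ | $0$ | $1$ | $1$ | $0$ |
| $\phi_{\rm high}$ | $0$ | $1$ | $1$ | $1$ |

Both relays $g_1,g_2$ first receive a surplus. Next, $g_0$ runs short and must choose which relay to supply. Only afterwards does one relay run short.

Let $A$ be the event that, for all $t\le\tau$, the values $B_0(t),B_1(t),B_2(t)$ differ by less than $\delta/2$ from $\phi_0,\phi_{\rm high},\phi_{\rm high}$ at $t/T$. For $h\in\{1,2\}$, let $A_h$ be the event that, for all $\tau<t\le T$, the increments of $B_0,B_h,B_{3-h}$ since $\tau$ differ by less than $\delta/2$ from those of $\phi_0,\phi_{\rm low},\phi_{\rm high}$.

By Donsker's theorem [16], the rescaled walks converge to independent Brownian motions with variances in $[1/2,2]$. Brownian motion gives positive probability to every open tube around a continuous path starting at zero. This probability is lower semicontinuous in the variance, so it is bounded below on $[1/2,2]$. Hence, for large $T$, each of $A,A_1,A_2$ has probability at least an absolute constant.

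Let $g_{h^*}$ be the relay that receives less commodity-$k$ traffic from $g_0$ in slots $1,\dots,\tau$ under $\pi$, with $h^*=1$ in a tie. By causality, $A_1$ and $A_2$ are each independent of $(A,h^*)$. So $\mathcal A=A\cap A_{h^*}$ has probability at least an absolute constant $\beta_1>0$. On $\mathcal A$, the walks $B_0,B_{h^*},B_{3-h^*}$ stay within $\delta$ of $\phi_0,\phi_{\rm low},\phi_{\rm high}$ throughout the horizon.

*Step 2: The causal cost on $\mathcal A$.* The only entrance to the gadget is from node $k$, so commodity $k$ never enters it from outside.

By slot $\tau$, node $g_0$ has received at most $2r\tau-(1-\delta)\Lambda$ of this commodity. At most half of it went to $g_{h^*}$, and at most $r(T-\tau)$ can follow later. The exogenous arrivals at $g_{h^*}$ total at most $rT+\delta\Lambda$. Hence the edge $(g_{h^*},k)$ delivers at most $2rT-(1/2-2\delta)\Lambda$. The other relay delivers at most $2rT$.

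The gadget receives at least $4rT-3\delta\Lambda$ exogenous arrivals. Let $Z$ be the amount of them that is not delivered over $(g_1,k)$ or $(g_2,k)$. Then $Z\ge(1/2-5\delta)\Lambda$.

Regard these $Z$ packets as arrivals at $o$. For the other commodities, replace each passage through the gadget from $k$ to $o$ by the original edge $(k,o)$, and delete passages that return to $k$. The sample-path argument of Lemma 1, applied in the original network, gives
$$C^\pi(T)\ge Tv(Z/T)\ge Tv(0)+(1/2-5\delta)p\Lambda.\tag{10}$$

*Step 3: The hindsight cost on $\mathcal A$.* Plan rate $2r$ on both edges from the relays to $k$, and rate $r$ on $(g_0,g_{h^*})$. On $(g_0,g_{3-h^*})$, plan
$$r+\Lambda\big[\phi_0(t/T)-\phi_0((t-1)/T)\big]\in[0,r]$$
in slot $t$. In units of $\Lambda$, the cumulative planned net inputs of the three queues are within $\delta$ of the profiles $0$, $\phi_{\rm low}$ and $\phi_{\rm high}+\phi_0$. Each of these attains its minimum at time 1. Thus each net input over any final interval is at most $2\delta\Lambda$.

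In the last $L=\lceil T^{3/4}\rceil$ slots, also plan rate $z=2\delta\Lambda/L$ on each of the three gadget edges into $o$. Iterating (1) bounds a final backlog by $O(1)$ plus the largest net input over a final interval. For intervals of length at least $L$, this input is now nonpositive. On shorter intervals $\phi_0$ is constant, so the input is at most the centered arrivals. The gadget's final commodity-$k$ backlog is therefore at most $O(1)+Y$, where
$$Y=\Lambda\sum_{h=0}^2\ \max_{T-L\le t\le T}|B_h(T)-B_h(t)| .$$
Doob's inequality gives $\mathbb E[Y]=O(\sqrt L)=o(\sqrt T)$.

In the rest of the network, follow an optimal solution for $v(0)$ during the first $T-L$ slots, and one for $v(3z)$ afterwards. Launch each slot's traffic along its routes without waiting, and leave unserved traffic at its source. If the gadget supplies less than $3z$ in a slot, scale that session down proportionally.

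Pause launches for $n$ slots between the two phases, so that the two flows never share an edge. Flow on $(k,o)$ passes through $g_0$, which is feasible once $z\le1/2$. The pause and the packets in transit at the end cost $O(1)$.

Since $z\to0$, we have $v(3z)=v(0)+3pz$ for large $T$. The minimum cost $\mathrm{OPT}$ on the sample path thus satisfies
$$\mathrm{OPT}\le Tv(0)+6\delta p\Lambda+C_BY+O(1).\tag{11}$$

*Step 4: Combining the bounds.* The benchmark policy attains $\mathrm{OPT}$ on every sample path, and $C^\pi(T)\ge\mathrm{OPT}$ always. By (10), (11) and $1/2-11\delta=1/4$,
$$R^\pi(T)\ge\mathbb E\big[(C^\pi(T)-\mathrm{OPT})\mathbf 1_{\mathcal A}\big]\ge\tfrac14\beta_1\,p\sqrt{rT}-o(\sqrt T).$$
This proves the lemma with $\beta_0=\beta_1/4$. ∎

## Appendix F: Proof of Proposition 2

Consider a queue of length $Q$, with planned output $b$ and planned input plus arrivals $a$. Both $a$ and $b$ are at most $n$. Since $W$ is nondecreasing and vanishes on negative arguments,
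$$\psi([Q-b]^++a)-\psi(Q)\le aW(Q+n)-bW(Q-n).$$
By (1), the left side of the proposition is at most $F(\mu(t),c)$, where
$$F(\mu,c)=\sum_{i,k}\lambda_{ik}W^+_{ik}-\sum_{(i,j),k}\mu_{ijk}\big(W^-_{ik}-W^+_{jk}-c_{ij}\big).$$
Rule (6) minimizes $F(\cdot,\hat c(t))$. Hence $F(\mu(t),c)\le F(\mu',c)+\Delta(t)$ for every $\mu'\in\mathcal M$. It remains to choose $\mu'$.

Let $x=\zeta/(1-\rho)\le1$. Mix an optimal solution for $V_{C_B}(\lambda)$, with weight $1-x$, and a flow of load at most $\rho$ that serves everything, with weight $x$. The resulting solution $(f,d)$ has objective value at most $V_{C_B}(\lambda)+xn^2$. It puts at most $(1-\zeta)u_e\le e^{-\zeta}u_e$ on each edge.

Let $\gamma=e^{\zeta/n}$. Define $\mu'$ by placing $\gamma^hf_P$ on the $h$-th edge of each route $P$. Since $h\le n$, we have $\mu'\in\mathcal M$.

The definition of $W$ gives $1+W^+\le\gamma(1+W^-)$ at every queue, that is, $W^+-\gamma W^-\le\gamma-1$. Consider a route with nodes $i_0,\dots,i_l=k$ and edge costs $c_1,\dots,c_l$. Per unit of $f_P$, its contribution to $F(\mu',c)$, including its share of the arrivals, is
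$$\sum_{h=1}^l\Big[\gamma^{h-1}\big(W^+_{i_{h-1}k}-\gamma W^-_{i_{h-1}k}\big)+\gamma^hc_h\Big]\le\sum_{h=1}^l\big[c_h+2(e^\zeta-1)\big].$$
Unserved traffic contributes at most $C_B\sum_sd_s$, because $W\le C_B$. Summing over routes,
$$F(\mu',c)\le V_{C_B}(\lambda)+xn^2+2(e^\zeta-1)e^{-\zeta}n^2\le V_{C_B}(\lambda)+\frac{3\zeta n^2}{1-\rho}.$$
This proves the proposition. ∎

## Appendix G: Proof of Proposition 3

The claim is trivial for $\sigma=0$. Otherwise, fix an edge. Let $\xi_j$ be the error of the mean of its first $j$ observations, and let $r_j=\sigma\sqrt{2\ln T/j}$. If $N_e(t)=j$, then
$$(\mu_e(t)-\mu'_e)(c_e-\hat c_e(t))\le2\mu_e(t)r_j+[\,|\xi_j|-r_j]^+ ,$$
because $0\le\mu_e(t),\mu'_e\le1$.

The count $N_e(t)$ increases whenever $\mu_e(t)>0$. So the first terms sum to at most $2\sum_{j\le T}r_j\le4\sigma\sqrt{2T\ln T}$.

The decision to observe is made before the noise is drawn. Hence $j\xi_j$ is $\sigma\sqrt j$-sub-Gaussian, where we pad with zero noise if fewer than $j$ observations are made. Therefore
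$$\mathbb E[\,|\xi_j|-r_j]^+\le\int_0^\infty2e^{-j(r_j+z)^2/(2\sigma^2)}\,dz\le\frac{\sigma}{T}\sqrt{\frac{2\pi}{j}} .$$
Summing over $j\le T$ and $t\le T$ bounds the expected second terms by $2\sigma\sqrt{2\pi T}$.

There are at most $n^2$ edges, $\ln T\ge1$, and $4\sqrt2+2\sqrt{2\pi}<11$. The proposition follows. ∎
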